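# Gradient descent learns generalized linear DAGs in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical guarantees for differentiable structure learning describe global minimizers, which gradient methods are not known to find. We give a single smooth objective on which projected gradient descent, with a constant step size and any initial matrix, recovers a generalized linear DAG exactly. The result covers Poisson, negative binomial, gamma and fixed-variance Gaussian models, and binomial models with at least two trials. It needs no faithfulness, likelihood gap or penalty schedule. With $p$ nodes, minimal edge weight $\tau$ and sub-exponential variables, the method uses polynomially many iterations and $O(\tau^{-4}\log p)$ samples, which is minimax optimal. With no tail assumption at all, $O(\tau^{-4}p)$ samples suffice. This case includes Poisson DAGs with infinite means.

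**Keywords:** causal discovery; continuous optimization; generalized linear models; global convergence; minimax rates

## 1 Introduction

Differentiable structure learning replaces the search over directed acyclic graphs (DAGs) by a smooth optimization problem (Zheng et al., 2018). Its attraction is that the problem can be handed to a gradient method. The problem is nonconvex, however, and it has spurious local minima already on two nodes (Deng et al., 2023). A theorem about its global minimizer therefore says little about the estimate that is actually computed.

Deng, Lee and Aragam (2026) recently proved finite-sample guarantees for DAGs whose conditionals are generalized linear models (GLM-DAGs). Their theorem concerns global minimizers of a penalized likelihood. It requires $n\gtrsim p^4$ samples, a likelihood gap between compatible and incompatible orders, and exponential tails. We ask whether a gradient method can be proved to recover a nonlinear DAG, in any dimension, with polynomial computation and an optimal number of samples. We show that it can, after a change of objective.

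**Overview.** The construction has two parts. The first is a convex loss $\phi(x,\theta)$ whose expectation is zero at the true natural parameter and positive elsewhere. The likelihood lacks this property, since its minimum is an unknown entropy that differs between nodes. With $\phi$, learning becomes a feasibility problem: find an acyclic matrix on which each of the $p$ node-wise losses is nearly zero.

The second part is an objective that solves any such problem. Node $j$ has a coefficient vector $b_j$, a rescaled loss $f_j$ and a real potential $v_j$. We minimize

$$
F(B,v)=\sum_{j=1}^p\Big\{v_j+e^{-(1+1/V)v_j}\Big[1+e^{6Vf_j(b_j)}+\sum_{i\ne j}m(B_{ij})e^{v_i}\Big]\Big\}, \tag{1}
$$

where $m$ is a smooth convex edge penalty and $V$ is a fixed number. A node is pushed upward when it fits poorly, or when it relies on a node of high potential. At a stationary point, each node does about as well as it would with its true parents, which bounds all potentials. Bounded potentials in turn rule out both misfit and cycles.

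**Contributions.**

(a) For arbitrary smooth convex node-wise losses, every approximate stationary point of (1) solves the acyclic feasibility problem whenever it has a solution. Gradient descent reaches such a point in polynomially many iterations (Theorem 1).

(b) We construct the loss $\phi$ for every standard exponential family (Definition 1). The resulting method recovers the graph from $O(\tau^{-4}\log p)$ samples under sub-exponential tails, and from $O(\tau^{-4}p)$ samples without any moment condition (Theorem 2).

(c) No estimator improves on the rate $\tau^{-4}\log p$ (Theorem 3).

The Bernoulli family is not covered. Its DAG is not identifiable in general (Remark 1).

**Notation.** We write $[p]=\{1,\dots,p\}$ and assume $p\ge2$. For $x\in\mathbb R^p$, let $\tilde x=(1,x)$, with coordinates indexed by $0,\dots,p$. For $\Delta\in\mathbb R^{p+1}$, let $|\Delta|_\infty=\max_{i\in[p]}|\Delta_i|$, which omits coordinate $0$. The sub-exponential norm is $\|\cdot\|_{\psi_1}$, and $\widetilde O$ hides logarithmic factors. Constants $c,C,c_1,C_0,\dots$ are positive and depend only on the exponential family.

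### 1.1 Related work

**GLM-DAGs.** Polynomial-time algorithms that build an order one node at a time are known for quadratic variance families and Poisson models (Park and Raskutti, 2018; Park and Park, 2019). They are also known under equal-noise conditions (Gao et al., 2020; Rajendran et al., 2021). Ye et al. (2024) prove identifiability for continuous GLM-DAGs. Song et al. (2026) prove consistency of a score-matching method when the natural parameter is nonlinear in the parents.

Our loss rests on the principle behind overdispersion tests: mixing within an exponential family spreads it out (Shaked, 1980). It is related to the Pearson risk of Polinelli et al. (2024), and it resembles the exponential loss of Vuffray et al. (2016).

**Differentiable structure learning.** Analyses of NOTEARS (Zheng et al., 2018) and DAGMA (Bello et al., 2022) give local optimality conditions or convergence to some DAG (Wei et al., 2020; Ng et al., 2022). Deng et al. (2023) prove global convergence for a linear model on two nodes. Rey et al. (2026) study the population landscape of linear models with non-negative weights and prove local convergence. We know of no published global convergence theorem for nonlinear models.

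Node potentials appear in Yu et al. (2021), and the terms $m(B_{ij})e^{v_i-v_j}$ recall matrix balancing (Osborne, 1960). Our stationarity argument adapts an idea from the analysis of policy gradients (Agarwal et al., 2021; Bhandari and Russo, 2024) and of spectral radius optimization (Blondel and Nesterov, 2009). The idea is that first-order conditions imply a Bellman inequality.

## 2 Model assumptions and identifiability

### 2.1 Model

Let $q$ be a measure on $\mathbb R$ and $A(\eta)=\log\int e^{x\eta}q(dx)$. When $A(\eta)<\infty$, put $P_\eta(dx)=e^{x\eta-A(\eta)}q(dx)$, with expectation $\mathbb E_\eta$.

A coefficient matrix $B\in\mathbb R^{(p+1)\times p}$ has columns $b_1,\dots,b_p$ and satisfies $B_{jj}=0$. Row $0$ holds intercepts. Its graph has an edge $i\to j$, for $i,j\in[p]$, when $B_{ij}\neq0$.

The vector $X$ follows a GLM-DAG if, for some acyclic $B^0$,

$$
X_j\mid X_{\mathrm{ND}(j)}\sim P_{\eta_j},\qquad \eta_j=\tilde X^\top b_j^0,\qquad j\in[p].
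$$

Here $\mathrm{ND}(j)$ is the set of non-descendants of $j$, excluding $j$, and $\mathrm{PA}(j)$ will denote its parents. Zero intercepts give the model of Deng, Lee and Aragam (2026). A set of nodes is *ancestral* if it contains the parents of all its members. We observe $n$ independent copies $x^{(1)},\dots,x^{(n)}$ of $X$.

**Definition 1.** The family is *standard* if $q$ has three equally spaced atoms, or if its support contains an interval.

All families named in the abstract are standard. We fix three sets $I_-<I_0<I_+$ as follows.

- In the first case they are the three atoms.
- In the second, choose $x_*+[-10h,10h]$ inside the support. Take $I_0=x_*+[-h,h]$ and $I_\pm=x_*\pm[2h,3h]$.

Let $g$ and $w$ be the smallest and largest distance between a point of $I_0$ and a point of $I_-\cup I_+$. There is $C_1\ge1$ such that, for $\eta\geq0$,

$$
P_\eta(I_0)\le C_1e^{-w|\eta|},\qquad P_\eta(I_-)\le C_1e^{-2w|\eta|}. \tag{2}
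$$

To see this, divide by $P_\eta(J)\le1$, where $J=I_+$ in the first case and $J=x_*+[9h,10h]$ in the second. By symmetry, (2) holds for $\eta\le0$ with $I_+$ in place of $I_-$.

### 2.2 A calibrated loss

Let $\mu_\pm$ be the mean of $q$ restricted to $I_\pm$ and normalized. For $y\in I_0$, define

$$
r(x\mid y)=\frac{\mu_+-y}{\mu_+-\mu_-}\,\frac{\mathbf 1\{x\in I_-\}}{q(I_-)}+\frac{y-\mu_-}{\mu_+-\mu_-}\,\frac{\mathbf 1\{x\in I_+\}}{q(I_+)}.
$$

Then $r(x\mid y)q(dx)$ is a probability law with mean $y$. It gives mass at least $a=g/(2w)$ to each of $I_\pm$. Also $\int_{I_0}r(x\mid y)q(dy)\le C_0$ for all $x$. Our loss is

$$
\phi(x,\theta)=\int_{I_0}r(x\mid y)\,e^{(y-x)\theta}\,q(dy)-\mathbf 1\{x\in I_0\}. \tag{3}
$$

It is convex in $\theta$ for every $x$.

**Poisson model.** With the atoms $0,1,2$,

$$
\phi(x,\theta)=\tfrac12e^{\theta}\mathbf 1\{x=0\}-\mathbf 1\{x=1\}+e^{-\theta}\mathbf 1\{x=2\},
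$$

and $\mathbb E_\eta\phi(X,\theta)=P_\eta(\{1\})\{\cosh(\theta-\eta)-1\}$.

**Binomial model.** With $N\ge2$ trials, the two exponential terms have coefficients $N/2$ and $1/(N-1)$.

**Lemma 1 (Calibration).** *Let $c_1=\min\{1,ag^2/2\}$. Then*

$$
\mathbb E_\eta\phi(X,\eta)=0,\qquad \mathbb E_\eta\phi(X,\theta)\ge c_1P_\eta(I_0)(\theta-\eta)^2.
$$

*Proof.* We have $e^{(y-x)\eta}P_\eta(dx)q(dy)=q(dx)P_\eta(dy)$. Hence, for any $\Psi\ge0$,

$$
\mathbb E_\eta\int_{I_0}r(X\mid y)e^{(y-X)\eta}\Psi(X,y)\,q(dy)=\int_{I_0}\int\Psi(x,y)\,r(x\mid y)q(dx)\,P_\eta(dy). \tag{4}
$$

Take $\Psi=e^\xi$ with $\xi=(y-x)(\theta-\eta)$. Under $r(x\mid y)q(dx)$ the variable $\xi$ has mean zero, so

$$
\mathbb E_\eta\phi(X,\theta)=\int_{I_0}\int(e^\xi-1-\xi)\,r(x\mid y)q(dx)\,P_\eta(dy).
$$

The integrand is non-negative and vanishes when $\theta=\eta$. On one of $I_\pm$ we have $\xi\ge g|\theta-\eta|$, and there the integrand is at least $g^2(\theta-\eta)^2/2$. ∎

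### 2.3 Identifiability and assumptions

**Proposition 1.** *For a standard family, $B^0$ is the only acyclic matrix that generates the law of $X$.*

*Proof.* Suppose an acyclic $B$ also generates it. Lemma 1 gives $\mathbb E\phi(X_j,\tilde X^\top b_j)=0$ for all $j$. We induct along a topological order of $B$.

If the predecessors of $j$ form an ancestral set for $B^0$, they lie in $\mathrm{ND}(j)$. Lemma 1 then forces $\tilde X^\top(b_j-b_j^0)=0$ almost surely. The law of $X$ is equivalent to $q^{\otimes p}$, so $b_j=b_j^0$. Adding $j$ therefore keeps the set ancestral. ∎

**Remark 1 (Bernoulli models).** With intercepts, both $1\to2$ and $2\to1$ generate every positive law on $\{0,1\}^2$. Removing intercepts does not restore identifiability. Take $B_{12}=\log2$, $B_{13}=-\log3$ and $B_{23}=\log\{(1+\sqrt{17})/2\}$. Then $\mathbb P(1,0,0)=\mathbb P(0,0,1)$ and $\mathbb P(1,1,0)=\mathbb P(0,1,1)$. The law is invariant under exchanging $X_1$ and $X_3$, so the reversed DAG generates it too.

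For finite samples we use two conditions, with $\Lambda\ge1$ and $\tau,\kappa\in(0,1]$.

**(A1)** Each column satisfies $\|b_j^0\|_1\le\Lambda$, and every edge weight has magnitude at least $\tau$.

**(A2)** For each $j$ and each $\Delta$ supported on $\{0\}\cup\mathrm{ND}(j)$ with $\|\Delta\|_1\le2\Lambda$,

$$
\mathbb E\big[\mathbf 1\{X_j\in I_0\}\min\{(\tilde X^\top\Delta)^2,1\}\big]\ge\kappa\min\{|\Delta|_\infty^2,1\}.
$$

Condition (A2) is a truncated version of a lower bound on the Fisher information. It involves only the true graph, and it needs no moments.

**Remark 2 (On condition (A2)).**

(i) Every GLM-DAG satisfies (A2) for some $\kappa>0$. The left side is continuous and positive on the unit sphere, and $\min\{t^2z^2,1\}\ge\min\{t^2,1\}\min\{z^2,1\}$.

(ii) If the support is bounded, then $|\tilde X^\top\Delta|$ is bounded and $P_{\eta_j}(I_0)$ is bounded below. So (A2) holds with $\kappa$ equal to $\lambda_{\min}(\operatorname{Cov}X)$ times a factor depending only on $q$ and $\Lambda$.

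(iii) Suppose that for all $j$ and $i\in\mathrm{ND}(j)$, the following event has probability at least $c_*$: $X_j\in I_0$, and the law of $X_i$ given the other coordinates puts mass at least $c_*$ on each of $I_\pm$. Then (A2) holds with $\kappa=c_*^2\min\{g^2,1\}$. Indeed, with the other coordinates fixed, $|\tilde X^\top\Delta|\ge g|\Delta_i|$ throughout one of $I_\pm$.

Part (iii) gives a dimension-free $\kappa$ for Poisson DAGs of bounded degree, depth and $\Lambda$, whatever the signs of the weights. One uses the event that $X_j$ and all variables in the Markov blanket of $i$ equal $1$.

## 3 Estimation and implementation

### 3.1 A differentiable objective with node potentials

Sections 3.1 and 3.2 are deterministic. Define

$$
\mathcal B_j=\{b\in\mathbb R^{p+1}:\|b\|_1\le\Lambda,\ j\text{-th coordinate}=0\},\qquad \mathcal B=\prod_j\mathcal B_j.
$$

Let $f_1,\dots,f_p:\mathbb R^{p+1}\to\mathbb R$ be convex and differentiable. Assume that $\|\nabla f_j\|_2\le G$ and that $\nabla f_j$ is $G^2$-Lipschitz, for some $G\ge1$.

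Let $D\le p$ be an upper bound on the number of nodes in a directed path of the target graph. The choice $D=p$ is always allowed. In (1) we use

$$
V=16D\log(2pG\Lambda),\qquad L=16pVG,\qquad m(z)=\log\big(1+e^{-V}\cosh(Lz)\big). \tag{5}
$$

The inner sum in (1) runs over $i\in[p]\setminus\{j\}$, so intercepts are not penalized.

> **Algorithm 1 (Projected gradient descent).**
>
> 1. Choose any $B\in\mathcal B$. Set $v_j=L\Lambda$ for all $j$, and $\gamma=1/(144pL^3\Lambda)$.
> 2. Let $B^+$ be the Euclidean projection of $B-\gamma\nabla_BF$ onto $\mathcal B$. Let $v^+=v-\gamma\nabla_vF$.
> 3. If $\|(B^+,v^+)-(B,v)\|_2\le\gamma/(24\Lambda)$, return $(B,v)$. Otherwise replace $(B,v)$ by $(B^+,v^+)$ and go to step 2.

### 3.2 Global convergence

**Definition 2.** A point $(B,v)\in\mathcal B\times\mathbb R^p$ is *nearly stationary* if, for all $j$,

$$
|\partial F/\partial v_j|\le\tfrac12,\qquad \langle\nabla_{b_j}F,\,b_j-b\rangle\le\tfrac18\quad\text{for all }b\in\mathcal B_j.
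$$

Every first-order stationary point is nearly stationary, and hence so is every local minimum.

**Theorem 1 (Global convergence).** *Suppose some acyclic $B^0\in\mathcal B$, with at most $D$ nodes on any directed path, satisfies $f_j(b_j^0)\le0$ for all $j$.*

*(a) Let $(B,v)$ be nearly stationary. Obtain $\widehat B$ from $B$ by setting $B_{ij}$ to zero whenever $i,j\in[p]$ and $v_i\ge v_j$. Then $\widehat B\in\mathcal B$ is acyclic, and for all $j$,*

$$
\|\widehat b_j-b_j\|_1\le\frac1{2G},\qquad f_j(\widehat b_j)\le1.
$$

*(b) From every initial $B\in\mathcal B$, Algorithm 1 returns a nearly stationary point within $5\cdot10^5p^2L^4\Lambda^4$ iterations.*

The proof is in Appendix A.

The theorem does not conflict with the NP-hardness of score-based learning (Chickering, 1996), which concerns the *sum* of the losses. When each loss has its own target, a greedy rule in the style of Lawler (1973) also finds a solution, by solving $O(p^2)$ convex programs. The point of Theorem 1 is that gradient descent on one fixed function does so.

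The theorem applies to any smooth convex score, including the logistic likelihood, provided attainable node-wise targets are supplied. For the loss (3), all targets are zero.

### 3.3 The estimator

Fix a tolerance $\varepsilon\in(0,1]$ and set

$$
R=g^{-1}\log(2/a),\qquad \rho=e^{wR},\qquad K=2C_1\rho/\varepsilon.
$$

Let $e_K(t)=e^t$ for $t\le\log K$, and $e_K(t)=K(1+t-\log K)$ otherwise. Define $\phi_K$ by (3), with $e_K((y-x)\theta)$ in place of the exponential. Put

$$
\widehat\phi_j(b)=\frac1n\sum_{k=1}^n\phi_K\big(x_j^{(k)},\,b^\top\tilde x^{(k)}\big),\qquad f_j=\widehat\phi_j/\varepsilon-1. \tag{6}
$$

The function $e_K$ is convex, and $e_K'$ is bounded by $K$ and $K$-Lipschitz. So these losses meet the requirements of Section 3.1 with

$$
G=C_2\,\varepsilon^{-2}\max_k\|\tilde x^{(k)}\|_2
$$

for a suitable $C_2\ge1$. Our estimator is the output of Algorithm 1 for (6).

One iteration takes $O(p^2(n+\log p))$ real arithmetic operations and elementary function evaluations. It also takes $np$ evaluations of $\phi_K$ and its derivative. For continuous families these are one-dimensional integrals.

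## 4 Statistical guarantees

### 4.1 Main result

For $\delta\in(0,1/2)$, define $s$ in one of two ways.

- **Case (a), sub-exponential tails.** If $\max_j\|X_j\|_{\psi_1}\le M$ with $M\ge1$, let $s=\Lambda^2M^2\log(2p/\delta)$.
- **Case (b), arbitrary tails.** With no further assumption, let $s=p+\log(1/\delta)$.

**Theorem 2 (Exact recovery by gradient descent).** *Let the family be standard and assume (A1)–(A2). Suppose*

$$
\varepsilon\le c_1\kappa\tau^2/64,\qquad n\ge Cs/\varepsilon^2.
$$

*With probability at least $1-\delta$, every nearly stationary point $(B,v)$ of $F$ has the following properties.*

*(i) Sorting the nodes by increasing $v_j$ gives a topological order of the true graph.*

*(ii) We have $\max_{i,j\in[p]}|B_{ij}-B_{ij}^0|\le3\sqrt{\varepsilon/(c_1\kappa)}$, and the true edge set is $\{(i,j)\in[p]^2:|B_{ij}|>\tau/2\}$.*

*On the same event, Algorithm 1 returns such a point from every initial matrix within*

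$$
\widetilde O\big(p^8D^4\Lambda^4\bar x^4\varepsilon^{-8}\big)
$$

*iterations, where $\bar x=\max_k\|\tilde x^{(k)}\|_\infty$.*

With the largest allowed $\varepsilon$, the sample size is of order $s/(\kappa^2\tau^4)$. In case (a), $\bar x\le CM\log(np/\delta)$ with probability at least $1-\delta$, so the running time is polynomial. In case (b) it is polynomial in the magnitude of the data, which can be very large.

On the event of the theorem, refitting by maximum likelihood on the recovered graph gives exactly the estimator that knows the true graph.

Case (b) matters for count data. Let $X_1$ be Poisson and let $1\to2$ have weight $\beta>0$. The conditional mean $e^{\beta X_1}$ has no exponential tail, so the tail condition of Deng, Lee and Aragam (2026) already fails. A second positive edge $2\to3$ gives $\mathbb EX_3=\infty$. Theorem 2 covers every Poisson DAG.

The two sets of results are not nested. Theirs includes Bernoulli models, and the curvature conditions differ.

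**Theorem 3 (Lower bound).** *Let the family be standard, and either Gaussian or with support bounded below. There are constants $\Lambda,M,\kappa,\tau_0,c$, depending only on the family, such that the following holds. If $p\ge32$, $\tau\le\tau_0$ and $n\le c\tau^{-4}\log p$, then every estimator of the graph errs with probability at least $1/2$ on some GLM-DAG satisfying (A1), (A2) and case (a).*

Thus, for fixed $\Lambda$, $M$ and $\kappa$, gradient descent attains the minimax dependence on both $p$ and $\tau$. The proof is in Appendix C.

### 4.2 Proof of Theorem 2

Regressions on descendants never need to be analyzed. The only probabilistic input is the following lemma, proved in Appendix B.

**Lemma 2 (Empirical process bound).** *Assume (A1)–(A2) and $n\ge Cs/\varepsilon^2$. With probability at least $1-\delta$, for every $j$ we have $\widehat\phi_j(b_j^0)\le\varepsilon$, and*

$$
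\widehat\phi_j(b)\ge c_1\kappa\min\{|b-b_j^0|_\infty^2,1\}-2\varepsilon
$$

*for all $b\in\mathcal B_j$ supported on $\{0\}\cup\mathrm{ND}(j)$.*

Work on this event. Then $f_j(b_j^0)\le0$ for all $j$, so Theorem 1 applies. The iteration bound follows from Theorem 1(b), (5) and $G\le C_2\varepsilon^{-2}\sqrt{p+1}\,\bar x$.

Let $(B,v)$ be nearly stationary, and let $\widehat B$ be as in Theorem 1(a). Then $\widehat\phi_j(\widehat b_j)\le2\varepsilon$. Sort the nodes by $v$, breaking ties arbitrarily. We show by induction that every initial segment is ancestral.

Let $S$ be the set of predecessors of $j$, and suppose $S$ is ancestral. Since $j\notin S$, we have $S\subseteq\mathrm{ND}(j)$. The vector $\widehat b_j$ is supported on $\{0\}\cup S$, so Lemma 2 gives

$$
c_1\kappa\min\{|\widehat b_j-b_j^0|_\infty^2,1\}\le4\varepsilon.
$$

By the condition on $\varepsilon$,

$$
|\widehat b_j-b_j^0|_\infty\le2\sqrt{\varepsilon/(c_1\kappa)}\le\tau/4.
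$$

A parent of $j$ outside $S$ would make the left side at least $\tau$. Hence $\mathrm{PA}(j)\subseteq S$, and $S\cup\{j\}$ is ancestral. This proves (i).

Finally, $\|\widehat b_j-b_j\|_1\le1/(2G)\le\varepsilon\le\sqrt{\varepsilon/(c_1\kappa)}$. This gives the error bound in (ii). That bound is at most $3\tau/8$, so thresholding at $\tau/2$ recovers the edges. ∎

## 5 Discussion

A differentiable DAG learner can be guaranteed to reach the true nonlinear graph from any starting matrix, in polynomial time and at the optimal sample size. The guarantee comes from changing both the loss and the acyclicity penalty. It makes no claim about NOTEARS or DAGMA applied to the likelihood.

Several limitations remain. The iteration bound has a large exponent and the step size is conservative, and we report no experiments. The base measure, including any dispersion parameter, must be known. The loss uses only observations with $X_j\in I_-\cup I_0\cup I_+$, so $\kappa$ is small when $X_j$ rarely visits $I_0$. Finally, it is open whether a gradient method can attain a logarithmic sample size in case (b).

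## Appendix A. Proof of Theorem 1

Write $\alpha=1/V\le1$ and

$$
Q_j(b,v)=1+e^{6Vf_j(b)}+\sum_{i\ne j}m(b_{[i]})e^{v_i},
$$

where $b_{[i]}$ is the $i$-th coordinate of $b$. Put

$$
\omega_j=e^{-(1+\alpha)v_j}Q_j(b_j,v),\qquad \Omega=\sum_j\omega_j.
$$

Thus $F=\sum_jv_j+\Omega$.

**The penalty.** The function $m$ is a log-sum-exp of affine functions, so it is convex. Hence $Q_j$ is convex in $b$. With $y=e^{-V}\cosh(Lz)$ we have

$$
|m'|\le\frac{Ly}{1+y},\qquad 0\le m''\le \frac{L^2y}{1+y},\qquad \frac{y}{1+y}\le\min\{1,m\}.
$$

Consequently,

$$
L|z|-2V\le m(z)\le e^{-V}+L|z|,\qquad |(\log m)'|\le L,\qquad |(\log m)''|\le L^2. \tag{7}
$$

**The constant $V$.** Put $\beta=8L\Lambda=128pG\Lambda V$. We claim that

$$
e^V\ge32p\beta^D. \tag{8}
$$

Let $W=\log(2pG\Lambda)\ge\log4$. Then $\log(32p)\le3W$ and $\log(128pG\Lambda)\le4W$. Also $\log V=\log16+\log D+\log W\le4W$. So the logarithm of the right side of (8) is at most $11DW\le V$.

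### A.1 Part (a)

**Step 1: bounds on $\omega_j$.** We have

$$
\frac{\partial F}{\partial v_j}=1-(1+\alpha)\omega_j+o_j,\qquad o_j=\sum_{k\ne j}m(B_{jk})e^{v_j-(1+\alpha)v_k}\ge0.
$$

The bound $\partial F/\partial v_j\le1/2$ gives $\omega_j\ge1/4$.

Each summand of $\sum_jo_j$ is a distinct summand of $\Omega$, so $\sum_jo_j\le\Omega$. Summing the bounds $\partial F/\partial v_j\ge-1/2$ therefore gives $\alpha\Omega\le3p/2$. Hence

$$
\tfrac14\le\omega_j\le\tfrac32pV. \tag{9}
$$

**Step 2: the potentials are bounded above.** We have $\nabla_{b_j}F=e^{-(1+\alpha)v_j}\nabla_bQ_j(b_j,v)$. Convexity and near stationarity, tested at $b=b_j^0$, give

$$
\omega_j-e^{-(1+\alpha)v_j}Q_j(b_j^0,v)\le\tfrac18.
$$

By (9), $e^{(1+\alpha)v_j}\le8Q_j(b_j^0,v)$.

Let $u_j=\max\{1,e^{v_j}\}$ and $\bar u=\max_ju_j$. Using $Q_j\ge1$, $f_j(b_j^0)\le0$ and (7),

$$
u_j\le8Q_j(b_j^0,v)\le16+8pe^{-V}\bar u+\beta\max_{i\in\mathrm{PA}(j)}u_i.
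$$

Here parents refer to $B^0$, and an empty maximum is zero.

Apply this inequality along the graph of $B^0$. Since $1+\beta+\dots+\beta^{D-1}\le\beta^D$, we obtain from (8)

$$
\bar u\le(16+8pe^{-V}\bar u)\beta^D\le16\beta^D+\bar u/4.
$$

Thus $\bar u\le32\beta^D\le e^V$. In other words, $v_j\le V$ for all $j$.

**Step 3: fit and acyclicity.** Now $\alpha v_j\le1$, so (9) gives

$$
Q_j(b_j,v)=\omega_je^{\alpha v_j}e^{v_j}\le5pVe^{v_j}. \tag{10}
$$

First, (10) and (8) imply $e^{6Vf_j(b_j)}\le5pVe^V\le e^{3V}$. Hence $f_j(b_j)\le1/2$.

Second, let $T_j=\{i\in[p]\setminus\{j\}:v_i\ge v_j\}$. By (10), $\sum_{i\in T_j}m(B_{ij})\le5pV$. By (7),

$$
\|\widehat b_j-b_j\|_1=\sum_{i\in T_j}|B_{ij}|\le\frac{7pV}{L}\le\frac1{2G}.
$$

Since $f_j$ is $G$-Lipschitz, $f_j(\widehat b_j)\le1$. Every edge of $\widehat B$ strictly increases $v$, so $\widehat B$ is acyclic. ∎

### A.2 Part (b)

Write $z=(B,v)$ and $H=2L$.

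**Step 1: local smoothness.** The function $\Omega$ is a sum of terms $e^{\chi}$, where $\chi$ has one of the forms

$$
-(1+\alpha)v_j,\qquad 6Vf_j(b_j)-(1+\alpha)v_j,\qquad \log m(B_{ij})+v_i-(1+\alpha)v_j.
$$

By (5) and (7), each $\chi$ satisfies $\|\nabla\chi\|_2\le H$, and $\nabla\chi$ is $H^2$-Lipschitz.

Let $\|h\|_2\le1/H$. For $t\in[0,1]$, the map $t\mapsto e^{\chi(z+th)}$ has a Lipschitz derivative. Its second derivative is almost everywhere at most $2e\,H^2e^{\chi(z)}\|h\|_2^2$. Summing over the terms,

$$
F(z+h)\le F(z)+\langle\nabla F(z),h\rangle+e\,H^2\,\Omega(z)\|h\|_2^2. \tag{11}
$$

For every real $t$ we have $t+\frac12e^{-(1+\alpha)t}\ge1/4$. Since $Q_j\ge1$, this gives $F\ge p/4+\Omega/2$. Therefore

$$
F>0,\qquad \Omega\le2F,\qquad \|\nabla F\|_2\le\sqrt p+H\Omega\le3HF. \tag{12}
$$

**Step 2: the initial value.** For any $b\in\mathcal B_j$ we have $f_j(b)\le f_j(b_j^0)+2G\Lambda\le2G\Lambda$. So $6Vf_j(b)\le L\Lambda$. At the initial point, (7) and (8) then give $\omega_j\le3+L\Lambda$. Hence the initial value of $F$ is at most $\bar F=3pL\Lambda$. Note that $\gamma=1/(12H^2\bar F)$.

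**Step 3: descent.** Suppose $F(z)\le\bar F$, and let $h=(B^+,v^+)-z$. Projection is non-expansive, so (12) gives

$$
\|h\|_2\le\gamma\|\nabla F\|_2\le\frac1{4H}.
$$

The projection inequality gives $\langle\nabla F,h\rangle\le-\|h\|_2^2/\gamma$. Also $eH^2\Omega\le6H^2\bar F=1/(2\gamma)$. By (11),

$$
F(z+h)\le F(z)-\frac{\|h\|_2^2}{2\gamma}.
$$

So $F\le\bar F$ throughout, and every iteration that does not stop lowers $F$ by at least $\gamma/(1152\Lambda^2)$. Since $F>0$, the number of such iterations is at most

$$
1152\Lambda^2\bar F/\gamma=497664\,p^2L^4\Lambda^4.
$$

**Step 4: the returned point.** At termination, $\|\nabla_vF\|_2\le\|h\|_2/\gamma\le1/24$.

For $b\in\mathcal B_j$, the projection inequality gives

$$
\langle\nabla_{b_j}F,b_j^+-b\rangle\le\gamma^{-1}\langle b_j-b_j^+,b_j^+-b\rangle\le2\Lambda\|h\|_2/\gamma.
$$

Moreover, $\langle\nabla_{b_j}F,b_j-b_j^+\rangle\le\|\nabla F\|_2\|h\|_2\le\|h\|_2/\gamma$. Adding the two bounds,

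$$
\langle\nabla_{b_j}F,b_j-b\rangle\le3\Lambda\|h\|_2/\gamma\le\tfrac18.
$$

The returned point is nearly stationary. ∎

## Appendix B. Proof of Lemma 2

We use four standard facts, in which $C$ is universal. A bar denotes an average over $n$ independent copies. For a class $\mathcal H$ of functions, write $Z=\sup_{h\in\mathcal H}(\mathbb Eh-\bar h)$.

**(F1) Bernstein's inequality.** Suppose $\mathbb E|\xi|^k\le k!\sigma^2\nu^{k-2}$ for all $k\ge2$. With probability at least $1-e^{-t}$,

$$
\bar\xi-\mathbb E\xi\le C\big(\sigma\sqrt{t/n}+\nu t/n\big).
$$

For $N$ such variables, $\mathbb E\max|\bar\xi-\mathbb E\xi|$ obeys the same bound with $t=\log(2N)$. See Boucheron et al. (2013, Chapter 2).

**(F2) Talagrand's inequality.** Suppose $|h|\le\nu$ and $\mathbb Eh^2\le\sigma^2$ on $\mathcal H$. With probability at least $1-e^{-t}$,

$$
Z\le2\mathbb EZ+C\big(\sigma\sqrt{t/n}+\nu t/n\big).
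$$

See Boucheron et al. (2013, Chapter 12).

**(F3) Symmetrization and contraction.** Let $\epsilon_k$ be independent random signs, and let $h^{(k)}$ be the value of $h$ at the $k$-th observation. Then $\mathbb EZ\le2\mathbb E\sup_hn^{-1}\sum_k\epsilon_kh^{(k)}$. For $1$-Lipschitz maps $\psi_k$ and a bounded set $T\subset\mathbb R^n$,

$$
\mathbb E\sup_{t\in T}\sum_k\epsilon_k\psi_k(t_k)\le\mathbb E\sup_{t\in T}\sum_k\epsilon_kt_k.
$$

See Boucheron et al. (2013, Chapter 11).

**(F4) VC classes.** If the subgraphs of $\mathcal H$ have VC dimension at most $d$, and $|h|\le\zeta$ on $\mathcal H$, then $\mathbb EZ\le C\sqrt{d\,\mathbb E\zeta^2/n}$. See van der Vaart and Wellner (1996, Theorems 2.6.7 and 2.14.1).

Put $t=\log(2p/\delta)$, so that $t\le Cs$. Since $K$ is a constant multiple of $1/\varepsilon$, the condition $n\ge Cs/\varepsilon^2$ makes

$$
\sqrt{t/n}+Kt/n \tag{13}
$$

smaller than any prescribed constant times $\varepsilon$, once $C$ is large enough.

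**Step 1: an envelope that ignores the covariates.** Let $U=w|\eta|$ if $\eta>0$ and $x\in I_-$, or if $\eta<0$ and $x\in I_+$. Let $U=0$ otherwise. Then $(y-x)\eta\le U$ for all $y\in I_0$ and $x\in I_\pm$.

By (2), for any function $\Psi\ge0$,

$$
\mathbb E_\eta\Psi(U)\le\Psi(0)+C_1\sup_{u\ge0}e^{-2u}\Psi(u). \tag{14}
$$

Let $\zeta=\min\{e^U,K\}\ge1$. For $k\ge2$, uniformly in $\eta$,

$$
\mathbb E_\eta\zeta^k\le CK^{k-2},\qquad \mathbb E_\eta\,e_K(U)^k\le C\,k!\,K^{k-2}. \tag{15}
$$

Both bounds follow from (14). For the second, when $u=\log K+u'$ with $u'>0$, use $(1+u')^k\le k!\,e^{1+u'}$.

**Step 2: the loss at the truth.** Since $e_K\le\exp$, Lemma 1 gives $\mathbb E_\eta\phi_K(X,\eta)\le0$. Also $|\phi_K(x,\eta)|\le(1+C_0)e_K(U)$.

Condition on $X_{\mathrm{ND}(j)}$ and use (15). This shows that $\phi_K(X_j,\eta_j)$ has non-positive mean and satisfies (F1) with $\sigma=C$ and $\nu=CK$. By (13) and a union bound, $\widehat\phi_j(b_j^0)\le\varepsilon$ for all $j$, with probability at least $1-\delta/2$.

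**Step 3: a bounded minorant.** Define

$$
\underline\phi(x,\theta;\eta)=\int_{I_0}r(x\mid y)\min\big\{e^{(y-x)\theta},\ \rho e^{(y-x)\eta},\ K\big\}\,q(dy)-\mathbf 1\{x\in I_0\}.
$$

Then $\underline\phi\le\phi_K$ and $|\underline\phi|\le C\zeta$. For fixed $(x,\eta)$, the function $\theta\mapsto\underline\phi$ is monotone and $C\zeta$-Lipschitz. We claim that, for all $\eta$ and $\theta$,

$$
\mathbb E_\eta\underline\phi(X,\theta;\eta)\ge c_1P_\eta(I_0)\min\{(\theta-\eta)^2,1\}-\varepsilon. \tag{16}
$$

There are three cases.

- Suppose $\rho e^{w|\eta|}>K$. By (2), $2P_\eta(I_0)\le2C_1\rho/K=\varepsilon$. The left side of (16) is at least $-P_\eta(I_0)$, and $c_1\le1$, so (16) holds.
- Suppose $\rho e^{w|\eta|}\le K$ and $|\theta-\eta|\le R$. Both caps are inactive, so $\underline\phi=\phi$ and Lemma 1 applies.
- Suppose $\rho e^{w|\eta|}\le K$ and $|\theta-\eta|>R$. The cap $K$ is inactive. Apply (4) with $\Psi=\min\{e^{(y-x)(\theta-\eta)},\rho\}$. On one of $I_\pm$ we have $\Psi\ge e^{gR}=2/a$. So the left side of (16) is at least $2P_\eta(I_0)-P_\eta(I_0)=P_\eta(I_0)$.

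Fix $j$. Let $\mathcal H$ consist of the functions $h_b(X)=\underline\phi(X_j,b^\top\tilde X;\eta_j)$, where $b\in\mathcal B_j$ is supported on $\{0\}\cup\mathrm{ND}(j)$. Conditioning on $X_{\mathrm{ND}(j)}$, (16) and (A2) give

$$
\mathbb Eh_b\ge c_1\kappa\min\{|b-b_j^0|_\infty^2,1\}-\varepsilon.
$$

Since $\widehat\phi_j(b)\ge\bar h_b$, it remains to show that $Z\le\varepsilon$ with probability at least $1-\delta/(2p)$. By (15), fact (F2) applies with $\sigma=C$ and $\nu=CK$. In view of (13), it suffices to prove $\mathbb EZ\le\varepsilon/4$.

**Step 4: case (a).** Let $\zeta_k$ be the value of $\zeta$ at the $k$-th observation. Then $h_b(x^{(k)})$ is a $C$-Lipschitz function of $\zeta_k\,b^\top\tilde x^{(k)}$. By (F3),

$$
\mathbb EZ\le C\Lambda\,\mathbb E\max_{i\in\{0\}\cup\mathrm{ND}(j)}\Big|\frac1n\sum_k\epsilon_k\zeta_k\tilde x_i^{(k)}\Big|.
$$

For these $i$, conditioning on $X_{\mathrm{ND}(j)}$ and using (15) gives

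$$
\mathbb E|\zeta\tilde X_i|^k\le CK^{k-2}\,\mathbb E|\tilde X_i|^k\le K^{k-2}\,k!\,(CM)^k.
$$

So (F1) yields $\mathbb EZ\le C\Lambda M(\sqrt{t/n}+Kt/n)$. This is at most $\varepsilon/4$ when $n\ge C\Lambda^2M^2t/\varepsilon^2$ with $C$ large.

**Step 5: case (b).** Fix an observation $x$ and a level $l$. By monotonicity and continuity, the set of $\theta$ with $\underline\phi(x_j,\theta;\eta_j)>l$ is empty, all of $\mathbb R$, or an open half-line.

Pairs $(x,l)$ of the first two kinds cannot belong to a shattered set. For the others, $h_b(x)>l$ is an affine inequality in $b\in\mathbb R^{p+1}$. The subgraphs of $\mathcal H$ therefore have VC dimension at most $p+2$.

By (F4) and (15), $\mathbb EZ\le C\sqrt{p/n}\le\varepsilon/4$. A union bound over $j$ completes the proof. ∎

## Appendix C. Proof of Theorem 3

Fix $\eta_*$ in the interior of the natural parameter space, and let $\mu$ be the mean of $P_{\eta_*}$. Write $y_i=x_i-\mu$ and

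$$
\tilde A(t)=A(\eta_*+t)-A(\eta_*)-\mu t.
$$

**One pair.** Let $\mathbb P_\to$ be the law of $X_1\sim P_{\eta_*}$ and $X_2\mid X_1\sim P_{\eta_*-\tau(X_1-\mu)}$. Its density with respect to $P_{\eta_*}^{\otimes2}$ is

$$
\exp\{-\tau y_1y_2-\tilde A(-\tau y_1)\}.
$$

Let $\mathbb P_\leftarrow$ be its mirror image.

If the support is bounded below and $\tau_0$ is small, every natural parameter that occurs lies below a fixed interior point. The corresponding laws are stochastically dominated by the law at that point. Their variances and $\psi_1$-norms are therefore uniformly bounded. In the Gaussian case the variance is constant and $(X_1,X_2)$ is Gaussian.

In both cases, $X_1$ and $X_2$ have bounded $\psi_1$-norms, and $0\le\tilde A(-\tau y)\le C\tau^2y^2$ on the support.

The log-likelihood ratio of the two directions is

$$
\Xi=\tilde A(-\tau y_2)-\tilde A(-\tau y_1).
$$

Using $|u-u'|\le(u+u')|\log u-\log u'|$,

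$$
\mathrm{KL}(\mathbb P_\to\|\mathbb P_\leftarrow)+\mathrm{KL}(\mathbb P_\leftarrow\|\mathbb P_\to)=\int\Xi\,(d\mathbb P_\to-d\mathbb P_\leftarrow)\le\mathbb E_\to\Xi^2+\mathbb E_\leftarrow\Xi^2\le C\tau^4.
$$

**Many pairs.** Split the nodes into $N=\lfloor p/2\rfloor$ independent pairs. A leftover node is isolated and has law $P_{\eta_*}$. In model $k$, pair $k$ has law $\mathbb P_\leftarrow$ and all other pairs have law $\mathbb P_\to$.

These $N$ models have distinct graphs. They satisfy (A1) and case (a) with constant $\Lambda$ and $M$.

They also satisfy (A2) with constant $\kappa$. On $(I_-\cup I_0\cup I_+)^2$ the density of a pair is bounded above and below. Its marginal densities on $I_0$ are at most $\sup_{x\in I_0}e^{\tilde A(-\tau(x-\mu))}\le C$. So Remark 2(iii) applies, using the event that $X_j$ and the partner of $i$, if there is one, lie in $I_0$.

With $n$ observations, the divergence between any two models is at most $Cn\tau^4$. By Fano's inequality, the largest error probability is at least

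$$
1-\frac{Cn\tau^4+\log2}{\log N}.
$$

For $p\ge32$ and $n\le c\tau^{-4}\log p$ with $c$ small, this is at least $1/2$. ∎
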